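# Sampling Patterns That Identify a Free Submodule in Online Tensor Completion with the t-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming tensor completion under the t-SVD learns a free submodule of rank $r$ from incomplete $d\times n$ lateral slices. We ask which patterns of missing entries make this possible, and in particular whether the same entries may be missing from every slice. We answer both questions exactly, for a generic submodule and every tube length $n$. A fixed mask works if and only if, for each divisor $h$ of $n$, at least $d+r(h-1)$ distinct entries remain when positions along the tubes are reduced modulo $h$. For prime $n$, any $d+r(n-1)$ entries that meet every tube therefore suffice. For an arbitrary family of masks, we give a partition formula for the remaining ambiguity. Whenever the submodule is identifiable, a linear-algebraic algorithm finds it without initialization. For incoherent submodules, a random fixed mask with a logarithmic factor more entries makes this algorithm stable.

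## I. Introduction

Missing entries in a data stream often stay in the same place. A pixel dies, a channel is never wired, or a scanner cycles through a few acquisition patterns. For an unstructured subspace model, a permanently missing coordinate cannot be recovered, because nothing constrains the corresponding row of the basis.

The tensor singular value decomposition (t-SVD) [2] replaces the subspace by a free submodule. Gilman, Tarzanagh and Balzano [1] introduced the algorithm TOUCAN to learn this submodule from incomplete lateral slices. Their algorithm accepts arbitrary masks, while their convergence theorem assumes that whole tubes are sampled afresh at random. They also observe that a free submodule is closed under circular shifts. What one mask reveals about the submodule therefore determines what all of its shifts would reveal. This leads to the question studied here: *which masks, used repeatedly, determine the submodule, and can a single mask do so?*

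The answer depends on the arithmetic of the tube length. For slices of size $300\times71$ and rank one, any 370 of the 21,300 entries suffice, provided that they meet every tube. For slices of size $190\times90$ and rank five, 635 well-placed entries suffice, but a checkerboard of 8,550 entries does not. Our main theorem covers all families of masks. It contains the known characterization for matrices [3] as the case $n=1$.

### A. Organization of this paper

- Section II defines submodules, masks and schedules.
- Section III reviews earlier identifiability results.
- Section IV gives the algorithm, the characterization (Theorem IV.2) and a stability bound (Theorem IV.9).
- Section V works through examples, and Section VI discusses open questions.
- The appendices contain the longer proofs.

## II. Preliminaries

### A. Notation

Tensors have size $d\times T\times n$, so $d$ and $n$ are the $d_1$ and $d_3$ of [1]. We fix $1\le r<d$ and put $N=rn$. A lateral slice is an array indexed by $(i,j)\in[d]\times\mathbb Z_n$, where $i$ is the tube and $j$ is the position along it.

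Let $\zeta=\exp(2\pi\sqrt{-1}/n)$ and $f_k=(\zeta^{jk})_{j\in\mathbb Z_n}$. The outer product $c\circ f_k$ has entries $c_i\zeta^{jk}$. We write $A^{\mathsf T}$ for the transpose, $A'$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. Dimensions are over $\mathbb C$, and a real subspace is identified with its complex span.

### B. Free submodules

Multiplication by a tube under the t-product is circular convolution. A submodule is thus a subspace of slices that is invariant under circular shifts in $j$. Equivalently, it has the form
$$M=\bigoplus_{k\in\mathbb Z_n}M_k\circ f_k,\qquad M_k\subseteq\mathbb C^d .$$
It is *free of rank $r$* if every $M_k$ has dimension $r$, in which case $\dim M=N$. A tensor has tubal rank at most $r$ exactly when its lateral slices lie in such a submodule.

We parametrize $M$ by the Fourier faces $U=(U_k)_{k\in\mathbb Z_n}$, $U_k\in\mathbb C^{d\times r}$, of a basis tensor. In the block-term form of [1], $M$ is the range of
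$$A(U)w=\sum_{k\in\mathbb Z_n}(U_kw_k)\circ f_k,\qquad w=(w_k)\in(\mathbb C^r)^n .$$

A statement holds for *generic* $U$ if it holds outside the zero set of a nonzero polynomial. It then holds for almost every real basis tensor.

### C. Masks and schedules

A *mask* is a set $\Omega\subseteq[d]\times\mathbb Z_n$. Let $P_\Omega$ denote restriction to $\Omega$, and put $A_\Omega=P_\Omega A$. For $g\in\mathbb Z_n$ and $h\mid n$, the shifted and folded masks are
$$\Omega+g=\{(i,j+g):(i,j)\in\Omega\},$$
$$\Omega\bmod h=\{(i,j\bmod h):(i,j)\in\Omega\}\subseteq[d]\times\mathbb Z_h .$$

A *schedule* $S$ is a nonempty set of masks, each with at least $N$ entries. Nothing is lost by omitting smaller masks, since a generic submodule fits arbitrary values on them (Lemma A.1).

**Definition II.1.** A schedule $S$ *identifies* $M$ if $M$ is the only free submodule $\widetilde M$ of rank $r$ such that $P_\Omega\widetilde M=P_\Omega M$ for all $\Omega\in S$.

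## III. Related Work

### A. Subspace identifiability

The closest result is due to Pimentel-Alarcón, Boston and Nowak [3]. They show that $d-r$ coordinate sets of size $r+1$ identify almost every $r$-dimensional subspace of $\mathbb R^d$ if and only if every $q\ge1$ of them cover at least $q+r$ coordinates. The same count appears in Whiteley's picture theorem in scene analysis [4], from which we borrow the term *lift*. Related partition formulas describe generic Dilworth truncations [5] and generic intersections in coding theory [6]. These theorems require an unstructured generic configuration, and they can fail for a submodule (Remark IV.7).

### B. Symmetric models

Kaszanitzky and Schulze give counting conditions for lifts of symmetric pictures [7]. They also characterize minimally flat plane pictures with threefold rotational symmetry [8], a setting that corresponds to $n=3$, $r=1$.

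Tachella, Chen and Davies [9] use group invariance to learn a signal set through one incomplete operator. The principle that invariance supplies additional virtual operators is central to their work. Their sufficient condition covers much more general signal sets, but it concerns almost every dense operator and does not decide any given coordinate mask.

### C. Tensor completion

Deterministic sampling conditions are known for the CP and tensor train models, including patterns with whole fibers missing [10]–[12]. For the t-SVD, recovery guarantees cover random entries or tubes [13] and random entries in selected horizontal and lateral slices [14]. Chung, Huang and Wang [15] study a mask that is fixed over time, but they recover an initial state under a given t-product evolution. Here the submodule is unknown and the slices obey no dynamics. We know of no earlier exact characterization of the masks that identify a free submodule.

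## IV. Proposed Method

### A. Model

Real slices $x_1,\dots,x_T$ lie in a real free submodule $M$ of rank $r$. At time $t$ we observe $P_{\Omega_t}x_t$, where $\Omega_t\in S$. We use two assumptions.

**A1.** The basis $U$ of $M$ is generic.

**A2.** For each $\Omega\in S$, the slices observed through $\Omega$ span $M$ as a vector space.

Under the Gaussian weights of [1], A2 holds almost surely once each mask has been used $N$ times. We make no other assumption about the weights.

### B. Deriving a linear test

The objective minimized by TOUCAN is nonconvex, and an entrywise mask couples all frequencies. Nevertheless, once the spaces $P_\Omega M$ are known, each frequency can be tested separately. Define
$$H_k=\{c\in\mathbb C^d:\ P_\Omega(c\circ f_k)\in P_\Omega M\ \text{ for all }\Omega\in S\}.$$
We call $H=\bigoplus_kH_k\circ f_k$ the *hull* of $M$. It contains $M$.

**Proposition IV.1.** *Suppose that every $P_\Omega$, $\Omega\in S$, is injective on $M$. A free submodule $\widetilde M$ of rank $r$ has the same restrictions as $M$ if and only if $\widetilde M\subseteq H$ and every $P_\Omega$ is injective on $\widetilde M$. Hence $S$ identifies $M$ if and only if $H=M$. For real $M$, this remains true when only real competitors are allowed.*

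*Proof.* If the restrictions agree and $c\in\widetilde M_k$, then $c\circ f_k\in\widetilde M$, so $c\in H_k$. Conversely, $\widetilde M\subseteq H$ gives $P_\Omega\widetilde M\subseteq P_\Omega M$. Equality holds exactly when $P_\Omega$ is injective on $\widetilde M$.

If $H_k\ne M_k$, move $M_k$ slightly inside $H_k$. Injectivity persists, so we obtain a competitor. For real $M$, the space $H_{-k}$ is the conjugate of $H_k$, and the perturbation can be chosen to preserve conjugate symmetry. ∎

### C. Algorithm

Let $E_k$ be the isometry $c\mapsto n^{-1/2}\,c\circ f_k$.

**Algorithm 1: Submodule recovery from recurring masks**

1. For each $\Omega\in S$, maintain an orthonormal basis $Y_\Omega$ of the span of the vectors observed through $\Omega$. With noise, use any estimator of an $N$-dimensional subspace from fully observed vectors in $\mathbb R^\Omega$.
2. For each $k$, form
$$G_k=\sum_{\Omega\in S}(P_\Omega E_k)'(I-Y_\Omega Y_\Omega')(P_\Omega E_k).$$
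3. Let $\widehat U_k$ consist of orthonormal eigenvectors for the $r$ smallest eigenvalues of $G_k$, chosen with conjugate symmetry in $k$.
4. Complete any slice by least squares in the submodule $\widehat M$ spanned by $\widehat U$.

Under A2 and without noise, $\ker G_k=H_k$. The algorithm therefore returns $M$ whenever $H=M$. Step 2 is akin to the rank-reduction estimator of array processing [16].

### D. Memory and computational analysis

For one mask with $m$ entries, step 1 costs $O(mN)$ operations per slice by Gram–Schmidt. Each $G_k$ is a diagonal matrix minus a matrix of rank at most $N$, and steps 2 and 3 cost $O(n(mN+d^2N+d^3))$ in total. Learning the submodule takes $O(mN+dN+d^2)$ memory, independently of $T$.

### E. Identifiability

For a mask, define
$$\varphi(\Omega)=\min_{h\mid n}\big(|\Omega\bmod h|-rh\big).$$
For a schedule, define
$$\Phi(S)=\min\ \sum_{a=1}^{b}\varphi\Big(\bigcup_{\Omega\in S_a}(\Omega+g_\Omega)\Big).\tag{1}$$
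The minimum is over all partitions of $S$ into nonempty blocks $S_1,\dots,S_b$ and all shifts $g_\Omega\in\mathbb Z_n$. Taking one block and $h=1$ shows that $\Phi(S)\le d-r$.

**Theorem IV.2.** *Under A1, $P_\Omega$ is injective on $M$ for every mask with at least $N$ entries. For every schedule $S$,*
$$\dim H_k=d-\Phi(S)\qquad\text{for all }k\in\mathbb Z_n .$$
*In particular, $S$ identifies $M$ if and only if $\Phi(S)=d-r$.*

The proof is in Appendix A. Taking one mask gives the following answer to the question about permanently missing entries.

**Corollary IV.3 (Fixed masks).** *Under A1, a single mask $\Omega$ identifies $M$ if and only if*
$$|\Omega\bmod h|\ge d+r(h-1)\qquad\text{for every divisor }h\text{ of }n.\tag{2}$$
*For prime $n$, this says that $\Omega$ meets every tube and has at least $d+r(n-1)$ entries.*

At the other extreme are schedules with the smallest informative masks.

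**Corollary IV.4 (Smallest masks).** *Under A1, a schedule of $d-r$ masks of size $N+1$ identifies $M$ if and only if*
$$\Big|\Big(\bigcup_{\Omega\in I}(\Omega+g_\Omega)\Big)\bmod h\Big|\ge|I|+rh$$
*for every nonempty $I\subseteq S$, all shifts $g_\Omega$, and every $h\mid n$.*

*Proof.* If the inequalities hold, each block in (1) contributes at least its size, so $\Phi(S)\ge d-r$. If one fails, use $I$ as a block and the other masks as singletons. Each singleton contributes at most one, so $\Phi(S)<d-r$. ∎

**Corollary IV.5 (Completion).** *Under A1 and A2, the tensor with slices $x_1,\dots,x_T$ is the only completion of tubal rank at most $r$ if and only if $\Phi(S)=d-r$. In that case Algorithm 1 recovers it.*

*Proof.* The slices of any completion lie in a free submodule $\widetilde M$ of rank $r$. By A2, $P_\Omega\widetilde M\supseteq P_\Omega M$, and equality holds because $\dim P_\Omega M=N$. If $\Phi(S)=d-r$, then $\widetilde M=M$, and injectivity determines each slice.

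Otherwise, Proposition IV.1 gives a real $\widetilde M\ne M$ in which every observation can be completed. This completion differs from the original tensor, whose slices span $M$. ∎

The next corollary shows that, for identifiability, the t-product structure contributes exactly the shifted masks. Its proof is in Appendix B.

**Corollary IV.6 (Shift closure).** *A schedule $S$ identifies a generic free submodule of rank $r$ if and only if $\{\Omega+g:\Omega\in S,\ g\in\mathbb Z_n\}$ identifies a generic $N$-dimensional subspace of $\mathbb C^{dn}$ among all such subspaces.*

**Remark IV.7.** Corollary IV.6 does not follow by regarding $M$ as a generic subspace. Take $n=3$, $r=1$, $d=2$, and let $C_a$ omit the entries $(1,a)$ and $(2,-a)$, for $a\in\mathbb Z_3$. By [3], the three linear relations satisfied on these masks by a generic 3-dimensional subspace are independent.

For a generic submodule they are dependent. Its relations have the form $(y,b*y)$, where $b*y$ is circular convolution with a fixed tube $b$. The relation on $C_a$ has $y=e_a\times Be_a$, where $B_{aj}=b_{-a-j}$. Since $B$ is symmetric, these three cross products sum to zero. The theorem shows that such coincidences cause no loss of rank for families closed under shifts.

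**Remark IV.8.** Suppose that $\Phi(S)<d-r$. The hull is then free of rank greater than $r$, and every rank-$r$ free submodule of $H$ near $M$ fits the entire stream exactly. TOUCAN's gradient vanishes at all these points. Thus $\Phi(S)=d-r$ is necessary for any guarantee of local convergence to $M$.

### F. Stability

Generic identifiability gives no control of conditioning. The next theorem replaces genericity by incoherence. Write $\Pi_V$ for the orthogonal projector onto $V$.

**Theorem IV.9.** *Let the faces $U_k$ have orthonormal columns, with $n^{-1}\sum_k\|e_i^{\mathsf T}U_k\|^2\le\mu r/d$ for every $i$. Let $0<\delta<1$. Draw one mask $\Omega$ by keeping each entry independently with probability*
$$p\ge10\Big(\frac1n+\frac{\mu r}{d}\Big)\log\frac{2dn^2}{\delta}.$$
*With probability at least $1-\delta$, the mask identifies $M$, and for every orthonormal $Y_\Omega$ supplied in step 1, the output of Algorithm 1 satisfies*
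$$\|\Pi_{\widehat M}-\Pi_M\|\le2\sqrt3\ \|Y_\Omega Y_\Omega'-\Pi_{P_\Omega M}\| .$$

The proof is in Appendix C. At the stated rate, the expected mask size is $10(d+\mu rn)\log(2dn^2/\delta)$. For bounded $\mu$, this is within a logarithmic factor of the minimum in (2).

## V. Worked Examples

These examples are exact calculations for the generic model. We report no numerical experiments.

### A. Consecutive samples

Let $n\ge2$, and suppose that tube $i$ is observed on a run of $m_i\ge1$ consecutive positions. Then
$$|\Omega\bmod h|-d=\sum_i\min(m_i-1,h-1)\ge\frac{h-1}{n-1}\,(|\Omega|-d).$$
Hence (2) holds as soon as $|\Omega|\ge d+r(n-1)$, so this minimum is attained for every $n$. In particular, two adjacent frontal faces suffice when $d\ge r(n-1)$.

With a minimum mask and $T=N$ generic slices, the total number of observations is $rn(d+T-r)$. This is exactly the number of degrees of freedom of a tensor of tubal rank $r$.

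### B. The checkerboard

Let $n$ be even and $d\ge2r$, and observe $(i,j)$ when $i+j$ is even. The folded mask has $dh$ entries for odd $h$ and $dh/2$ entries for even $h$. Thus $\varphi=d-2r$, and the hull has rank $2r$.

Now add one missing entry in each of $r$ different tubes. For even $h$, condition (2) becomes $(h/2-1)(d-2r)\ge0$, so the mask identifies $M$. The case $h=2$ shows that fewer than $r$ additions cannot suffice.

### C. A failure involving both a shift and a divisor

Take $d=5$, $n=4$ and $r=1$. Consider four masks with one entry per tube, at positions
$$(0,0,0,0,0),\quad(2,0,0,0,0),\quad(0,2,0,0,0),\quad(1,1,3,1,1).$$
Shift the last mask by $-1$ and fold the union modulo 2. Five entries remain, whereas Corollary IV.4 requires six.

Replacing the last mask by $(0,0,1,0,0)$ repairs the schedule. Each of the last three masks then shares $N=4$ entries with the first, so by injectivity the schedule has the same hull as its union. That union satisfies (2), with counts $5,6,8$ for $h=1,2,4$.

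## VI. Discussion & Future Work

We have characterized the schedules that identify a generic free submodule. Every failure is explained by a dimension count after the masks have been grouped, shifted and folded.

Three questions remain open here. The first is completion when each mask is used fewer than $rn$ times, where the linear test no longer applies. The second is the case of unequal multi-ranks, or of transforms other than the DFT, since our proof uses the cyclic symmetry of the frequencies. The third is whether well-conditioned fixed masks can be constructed explicitly without the logarithmic factor of Theorem IV.9.

## Appendix A: Proof of Theorem IV.2

We first show that the frequencies which can imitate a given frequency form a coset of a subgroup. This accounts for the divisors in (1). We then show that any dependence between masks forces two of them to use the same weights up to a shift. This accounts for the partitions and shifts.

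### A. Lifts and genericity

For a schedule $S$, a *$k$-lift* is a tuple $(c,(w^\Omega)_{\Omega\in S})$ with $c\in\mathbb C^d$ and $w^\Omega\in(\mathbb C^r)^n$ such that
$$\sum_{l\in\mathbb Z_n}\zeta^{jl}(U_lw^\Omega_l)_i=\zeta^{jk}c_i\qquad\text{for all }\Omega\in S,\ (i,j)\in\Omega.\tag{3}$$
Let $L_{S,k}(U)$ be the matrix of this homogeneous linear system. The space $H_k$ consists of the vectors $c$ that occur in $k$-lifts.

Consider all minors of the finitely many matrices $L_{S,k}$, and discard those that vanish identically. Let $\mathcal U$ be the set of $U$ at which none of the remaining minors vanishes. This is our generic set. It is open and dense, and every submatrix of every $L_{S,k}$ has constant rank on it. From now on, $U\in\mathcal U$. We use two facts repeatedly.

**Rotation.** Put $\tau_aU=(U_{l+a})_l$. Multiplying (3) by $\zeta^{-ja}$ turns a $(k+a)$-lift for $U$ into a $k$-lift for $\tau_aU$, with weights $(w^\Omega_{l+a})_l$. The two matrices differ only by row scalings and a column permutation. In particular, $\tau_a\mathcal U=\mathcal U$.

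**Differentiation.** Let $B(U)$ be a submatrix of $L_{S,k}(U)$, and suppose that $y^{\mathsf T}B(U)=0$ and $B(U)z=0$. Because the rank is constant, for any direction $\Delta$ the vector $z$ extends to a differentiable null vector of $B(U+t\Delta)$ for small $t$. Differentiating at $t=0$ and multiplying by $y^{\mathsf T}$ gives $y^{\mathsf T}\dot Bz=0$. This is the standard tangent condition for matrices of fixed rank.

To make it explicit, for a slice $\sigma$ put
$$\hat\sigma_l=\sum_j\zeta^{jl}\sigma(\cdot,j)\in\mathbb C^d.$$
Padding with zeros, write $y=(\sigma^\Omega)$ with $\sigma^\Omega$ supported on $\Omega$, and $z=(c,(w^\Omega))$. Then $y^{\mathsf T}\dot Bz=\sum_{\Omega,l}(\hat\sigma^\Omega_l)^{\mathsf T}\Delta_lw^\Omega_l$. Since $\Delta$ is arbitrary,
$$\sum_{\Omega\in S}\hat\sigma^\Omega_l\,(w^\Omega_l)^{\mathsf T}=0\qquad\text{for every }l.\tag{4}$$

**Lemma A.1.** *If $|\Omega|=N$, then $A_\Omega(U)$ is invertible.*

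*Proof.* The matrix $A_\Omega$ is a submatrix of $L_{\{\Omega\},0}$. Let $J$ be the set of $l$ for which some null vector of $A_\Omega$ has $w_l\ne0$. We have $l\in J$ exactly when deleting the columns of $w_l$ lowers the nullity, so $J$ is the same throughout $\mathcal U$. By rotation, $J$ is invariant under translation.

If $A_\Omega$ were singular, we would therefore have $J=\mathbb Z_n$. There would also be a left null vector $\sigma\neq0$. But (4) gives $\hat\sigma_l=0$ for all $l$, so $\sigma=0$, a contradiction. ∎

This proves the injectivity claim of the theorem. It also shows that $c$ determines the weights of a lift, so $\dim H_k$ is the nullity of $L_{S,k}$. By rotation,
$$\rho(S):=d-\dim H_k$$
depends on neither $k$ nor $U\in\mathcal U$. We must prove that $\rho=\Phi$.

A *relation on $\Omega$* is a slice $\sigma$ supported on $\Omega$ with $\sigma^{\mathsf T}A(U)=0$. We have $P_\Omega(c\circ f_k)\in P_\Omega M$ exactly when $\hat\sigma_k^{\mathsf T}c=0$ for all relations on $\Omega$. Hence
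$$\rho(S)=\dim\operatorname{span}\{\hat\sigma_k:\ \sigma\text{ is a relation on some }\Omega\in S\}.\tag{5}$$

### B. The frequencies used by lifts

For $\Omega\in S$, define
$$K(S,\Omega)=\{a\in\mathbb Z_n:\ \text{some }k\text{-lift has }w^\Omega_{k+a}\ne0\}.$$
Like $J$ above, this set is determined by ranks of submatrices. It is therefore independent of $U\in\mathcal U$ and, by rotation, of $k$.

**Lemma A.2.** *$K(S,\Omega)$ is a subgroup of $\mathbb Z_n$.*

*Proof.* For $v\in\mathbb C^r$ there is a *trivial* $k$-lift with $c=U_kv$. In it, every mask has weight $v$ at frequency $k$ and zero elsewhere. Thus $0\in K(S,\Omega)$, and it suffices to prove closure under addition.

Let $a,b\in K(S,\Omega)$. Choose a $0$-lift $(c,w)$ with $w^\Omega_a\ne0$, and an $a$-lift $(\tilde c,\tilde w)$ with $\tilde w^\Omega_{a+b}\ne0$. Choose $v$ with $v^{\mathsf T}w^\Omega_a=1$, and put $\lambda(x)=v^{\mathsf T}x_a$ for $x\in(\mathbb C^r)^n$.

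Let $U(t)$ be obtained from $U$ by replacing $U_a$ with $U_a+t\tilde cv^{\mathsf T}$. For each $\Gamma\in S$, the identity $P_\Gamma(\tilde c\circ f_a)=A_\Gamma(U)\tilde w^\Gamma$ gives
$$A_\Gamma(U(t))\,x=A_\Gamma(U)\big(x+t\lambda(x)\tilde w^\Gamma\big).$$
For small $t$, the vector $c$ therefore belongs to a $0$-lift for $U(t)$ with weights
$$w^\Gamma(t)=w^\Gamma-\frac{t\lambda(w^\Gamma)}{1+t\lambda(\tilde w^\Gamma)}\,\tilde w^\Gamma .$$
For all sufficiently small $t\ne0$, we have $U(t)\in\mathcal U$ and $w^\Omega_{a+b}(t)\ne0$. Hence $a+b\in K(S,\Omega)$. ∎

### C. One mask

**Lemma A.3.** *If $|\Omega|\ge N$, then $\rho(\{\Omega\})=\varphi(\Omega)$.*

*Proof.* For $h\mid n$, let $K_h=(n/h)\mathbb Z_n$ be the subgroup of order $h$. Consider $0$-lifts whose weights are supported on $K_h$. For these, equation (3) depends only on $(i,j\bmod h)$.

Choose $\Omega_h\subseteq\Omega$ mapping bijectively onto $\Omega\bmod h$. The lifts under consideration form the kernel of a submatrix $B_h$ of $L_{\{\Omega\},0}$, with rows $\Omega_h$ and $d+rh$ columns. Therefore
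$$\dim H_0\ge d+rh-|\Omega\bmod h|\qquad\text{for every }h\mid n.\tag{6}$$

By Lemma A.2, we may choose $h$ so that $K_h=K(\{\Omega\},\Omega)$. Then $\ker B_h$ contains every $0$-lift, and each $l\in K_h$ has $w_l\ne0$ in some lift.

Let $\sigma$ be a left null vector of $B_h$. By (4), $\hat\sigma_l=0$ for all $l\in K_h$. In each tube, these $h$ values are the length-$h$ Fourier transform of $\sigma$ folded modulo $h$. Folding is injective on $\Omega_h$, so $\sigma=0$. Thus $B_h$ has independent rows, and (6) is an equality for this $h$. ∎

### D. Merging dependent masks

**Lemma A.4.** *Suppose that $\rho(S)<\sum_{\Omega\in S}\rho(\{\Omega\})$. Then there are distinct $\Omega,\Gamma\in S$ and $g\in\mathbb Z_n$ such that every $0$-lift satisfies*
$$w^\Gamma_l=\zeta^{gl}w^\Omega_l\qquad\text{for all }l.\tag{7}$$

*Proof.* We proceed in four steps.

**(i) A minimal dependence.** By Lemma A.1, each set $C$ of $N+1$ entries carries exactly one nonzero relation up to scale. We take it to be the vector $\sigma^C(U)$ of signed maximal minors of $A_C(U)$. The vectors $\sigma^C$ with $C\subseteq\Omega$ span all relations on $\Omega$, as one sees by fixing $N$ entries and adding each other entry in turn.

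For each $\Omega\in S$, choose $\rho(\{\Omega\})$ such subsets whose vectors $\hat\sigma^C_0$ are independent. If one subset is chosen for two masks, Lemma A.1 gives (7) with $g=0$.

Otherwise, more than $\rho(S)$ distinct subsets have been chosen. By (5), they contain a minimal family $\mathcal C=\{C_1,\dots,C_q\}$ whose vectors $\hat\sigma_0^{C_e}$ are dependent. Its members were not all chosen for the same mask. Label them so that $C_1$ was chosen for $\Omega$ and $C_2$ for $\Gamma\ne\Omega$. Write $\sigma^e=\sigma^{C_e}$.

Every nonempty subfamily of $\mathcal C$ is a schedule, so its rank in (5) is independent of $k$ and of $U\in\mathcal U$. For every such $k$ and $U$, there is therefore a unique dependence
$$\sum_{e=1}^q\alpha^e_k\,\hat\sigma^e_k=0,\qquad\alpha^1_k=1,$$
and all its coefficients are nonzero. By Cramer's rule, they are rational functions of $U$, defined throughout $\mathcal U$.

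**(ii) Proportional weights.** Let $(c,w^1,\dots,w^q)$ be a $k$-lift for $\mathcal C$. The vector $(\alpha^e_k\sigma^e)_e$ is a left null vector of $L_{\mathcal C,k}$, so (4) gives
$$\sum_e\alpha^e_k\,\hat\sigma^e_l\,(w^e_l)^{\mathsf T}=0 .$$
Each column of this identity is a dependence among the $\hat\sigma^e_l$. Its coefficients are thus a multiple of $(\alpha^e_l)_e$. Comparing with $e=1$ yields
$$w^e_l=\frac{\alpha^e_l}{\alpha^e_k}\,w^1_l.\tag{8}$$
Consequently, the subgroups $K(\mathcal C,C_e)$ all equal one subgroup $K$. Also $w^e_k=w^1_k$ for every $e$. Put $\beta_{k,l}=\alpha^2_l/\alpha^2_k$.

**(iii) The ratios are constant.** Let $l-k\in K$. We first claim that $\beta_{k,l}$ depends only on the faces $U_m$ with $m\in(k+K)\setminus\{k\}$. This is clear if $l=k$.

If $l\neq k$, choose a $k$-lift for $\mathcal C$ with $w^1_l\ne0$, and subtract the trivial lift with $v=w^1_k$. By step (ii), all remaining weights are supported on $(k+K)\setminus\{k\}$. The same tuple is then a lift at every point of $\mathcal U$ that agrees with $U$ on those faces. By (8), $\beta_{k,l}$ has the same value at all these points. This proves the claim.

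In particular, $\beta_{k,l}$ does not depend on $U_m$ for $m\notin k+K$. For $m\in k+K$, write
$$\beta_{k,l}=\beta_{m,l}/\beta_{m,k}.$$
By the claim, neither term on the right depends on $U_m$. All partial derivatives of the rational function $\beta_{k,l}$ therefore vanish, so it is constant.

**(iv) The constants define a shift.** For $l-k\in K$, rotation and (8) give $\beta_{k+a,l+a}(U)=\beta_{k,l}(\tau_aU)$. By step (iii), it follows that for $a,b\in K$,
$$\beta_{0,a+b}=\beta_{0,a}\,\beta_{a,a+b}=\beta_{0,a}\,\beta_{0,b}.$$
Thus $a\mapsto\beta_{0,a}$ is a character of $K$. It extends to a character of $\mathbb Z_n$, so $\beta_{0,a}=\zeta^{ga}$ for some $g$.

Finally, a $0$-lift for $S$ restricts to a $0$-lift for $\mathcal C$ with $w^1=w^\Omega$ and $w^2=w^\Gamma$. Equation (8) gives (7) for $l\in K$, and both sides of (7) vanish for $l\notin K$. ∎

### E. Conclusion of the proof

For $k=0$, the weights $w$ satisfy (3) on $\Gamma+g$ exactly when the weights $(\zeta^{gl}w_l)_l$ satisfy it on $\Gamma$. A lift for a union of shifted masks therefore gives a lift, with the same $c$, for the original masks. Since $\rho$ is subadditive by (5), Lemma A.3 gives $\rho(S)\le\Phi(S)$.

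We prove the reverse inequality by induction on $|S|$. If $\rho(S)=\sum_\Omega\rho(\{\Omega\})$, use Lemma A.3 and the partition into singletons. This includes the case $|S|=1$.

Otherwise, apply Lemma A.4, and form a smaller schedule $S^*$ by replacing $\Omega$ and $\Gamma$ with $\Omega\cup(\Gamma+g)$. By (7) and the first paragraph, $S$ and $S^*$ have the same space $H_0$. Every choice of partition and shifts for $S^*$ induces one for $S$ with the same unions. Hence
$$\rho(S)=\rho(S^*)=\Phi(S^*)\ge\Phi(S).$$
The last assertion of the theorem follows from Proposition IV.1. ∎

## Appendix B: Proof of Corollary IV.6

For an $N$-dimensional subspace $V\subseteq\mathbb C^{dn}$, put
$$W(V)=\{x:\ P_{\Omega+g}x\in P_{\Omega+g}V\ \text{ for all }\Omega\in S,\ g\in\mathbb Z_n\}.$$
By Theorem IV.2 and the case of tube length one of Proposition IV.1, it suffices to show that $\dim W(V)=n(d-\Phi(S))$ for generic $V$.

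For a generic submodule $M$, the space $W(M)$ is shift invariant, so it is a submodule contained in $H$. It also contains $H$, because $H$ and $M$ are shift invariant. Thus $\dim W(M)=n(d-\Phi(S))$. Wherever the restrictions are injective on $V$, the dimension of $W(V)$ is the nullity of a matrix whose entries are polynomial in a basis of $V$. Its generic value is therefore at most its value at $M$.

For the lower bound, fix an optimal choice in (1). Let $B$ be the shifted union of one block, and let $h$ be its minimizing divisor. The full preimage of $B\bmod h$ in $[d]\times\mathbb Z_n$ has $(n/h)|B\bmod h|$ entries and at most $h$ distinct shifts. Every shift of every mask in the block lies in one of these sets. For generic $V$, requiring $x$ to agree with a vector of $V$ on each of them imposes at most
$$h\Big(\frac nh|B\bmod h|-N\Big)=n\varphi(B)$$
linear conditions. Summing over the blocks gives $\dim W(V)\ge dn-n\Phi(S)$. ∎

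## Appendix C: Proof of Theorem IV.9

We use the following consequence of the matrix Chernoff inequality [17, Theorem 1.1]. Suppose that independent positive semidefinite $D\times D$ matrices have norm at most $R$, and that their sum has mean $pI$. Then the spectrum of the sum lies in $[p/2,3p/2]$ except with probability at most $2D\exp(-p/(10R))$.

The space $V_k=M+\operatorname{range}E_k$ has an orthonormal basis formed by the columns of $E_k$ and of $E_lU_l$ for $l\ne k$. Each row of this basis matrix has squared norm at most $R=1/n+\mu r/d$. Apply the inequality to the outer products of the sampled rows, with $D\le dn$, and take a union bound over $k$. With probability at least $1-\delta$,
$$\frac p2\|x\|^2\le\|P_\Omega x\|^2\le\frac{3p}2\|x\|^2\qquad\text{for all }k\text{ and }x\in V_k.\tag{9}$$

Assume (9), and put $Q_k=(I-\Pi_{P_\Omega M})P_\Omega E_k$. Then
$$\|Q_kc\|=\min_{x\in M}\|P_\Omega(E_kc-x)\|\ge\sqrt{p/2}\ \operatorname{dist}(c,M_k).\tag{10}$$
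Hence $H_k=M_k$. Since (9) also makes $P_\Omega$ injective on $M$, the mask identifies $M$.

Now let $\epsilon=\|Y_\Omega Y_\Omega'-\Pi_{P_\Omega M}\|$ and $\widehat Q_k=(I-Y_\Omega Y_\Omega')P_\Omega E_k$, so that $G_k=\widehat Q_k'\widehat Q_k$. By (9),
$$\|\widehat Q_k-Q_k\|\le\eta:=\epsilon\sqrt{3p/2}.$$
Because $Q_k$ vanishes on the $r$-dimensional space $M_k$, the $r$ smallest eigenvalues of $G_k$ are at most $\eta^2$. Every unit vector $c\in\widehat M_k$ thus satisfies $\|Q_kc\|\le2\eta$. By (10), $\operatorname{dist}(c,M_k)\le2\sqrt3\,\epsilon$.

The spaces $\widehat M_k$ and $M_k$ have equal dimension, so $\|\Pi_{\widehat M_k}-\Pi_{M_k}\|\le2\sqrt3\,\epsilon$. Both submodule projectors are block diagonal in the Fourier domain, and taking the maximum over $k$ completes the proof. ∎
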